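# Finite Graph Convolutional Networks Are Gaussian Processes up to Depth over Width, on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes (GPs) on graphs can be obtained from graph convolutional networks (GCNs) by sending the layer widths to infinity. How wide a network must be to resemble its GP is less clear, because the output at one node depends on hidden covariances throughout the graph. We show that the graph plays no role in the worst-case error. For a ReLU GCN with Gaussian weights, any non-negative convolution matrix, and hidden widths $d_1,\dots,d_{L-1}$, the output at a node is within total variation distance $O(\sum_l 1/d_l)$ of its Gaussian limit. The implied constant is absolute: it is independent of the graph, the number of nodes, the features, the prior variances, and the depth. The rate is attained on every graph, and the bound extends to sets of nodes. We also prove the conjecture of Niu, Anitescu, and Chen that the kernel converges to a unique fixed point below the critical weight variance. In that regime, with a bias term, we bound the error uniformly in the depth.

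## 1 Introduction

A Gaussian process (GP) prior permits exact Bayesian regression, and its covariance kernel determines what structure the predictions can exploit. When the data are the nodes of a graph, a useful source of kernels is the graph convolutional network (GCN) of Kipf & Welling (2017). Niu et al. (2023, Theorem 1) showed that a GCN with Gaussian weights becomes a GP when its hidden widths tend to infinity one after another, with the graph and the depth fixed.

Networks in use are far from this regime. A few hundred channels are commonly applied to graphs with hundreds of thousands of nodes, so each hidden layer estimates an $N\times N$ covariance matrix from far fewer than $N$ samples. In a fully connected network this does not affect low-dimensional marginals, since the outputs at $k$ inputs involve only a $k\times k$ block. In a GCN, even one output variance is a nonlinear function of all covariances in the receptive field, which may be the whole graph.

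We prove that this dependence costs only an absolute constant. At any node $x$ with positive limiting variance $K^{(L)}_{xx}$, each output coordinate of an $L$-layer GCN satisfies

$$
d_{\rm TV}\big(Z^{(L)}_{x1},\ \mathcal N(0,K^{(L)}_{xx})\big)\le \text{const}\cdot\sum_{l=1}^{L-1}\frac1{d_l}.
$$

The proof rests on a bound for the second derivative of the iterated kernel map that deteriorates with neither the depth nor the graph.

This paper makes three contributions.

1. We replace the sequential width limit by a non-asymptotic bound with an absolute constant. No invertibility is required of the hidden covariances.
2. We show that the rate is optimal on every graph, and that no such bound holds for signed convolution matrices.
3. We settle the fixed-point conjecture of Niu et al. (2023). Below the critical variance, with a bias term, we show that the depth and the width may diverge at arbitrary relative speeds.

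## 2 Related Work

The Gaussian limit of wide networks is due to Neal (1996) for one hidden layer, to Lee et al. (2018) and Matthews et al. (2018) for several, and to Yang (2019) for general architectures. Limits for graph networks appear in Hu et al. (2020), Niu et al. (2023), and Ayday et al. (2026). Epping et al. (2024) study the GCN kernel at large depth by linearization, and DeZoort & Hanin (2023) bound second moments of finite ReLU graph networks.

For fully connected networks of width $d$, Basteri & Trevisan (2024) obtain the Wasserstein rate $d^{-1/2}$. Favaro et al. (2025) obtain the optimal total variation rate $d^{-1}$ at one input. Trevisan (2023) and Celli & Peccati (2025) reach $d^{-1}$ at several inputs under non-degeneracy assumptions, and Nica & Ortmann (2026) identify the next correction. Celli (2026) tracks the depth explicitly and allows general weights. The role of $\sum_l1/d_l$ as an effective depth was identified by Hanin & Nica (2020) and Hanin (2024). These works do not treat layers that mix the inputs.

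The closest quantitative result that covers GCNs is that of Agazzi et al. (2026). It gives the Wasserstein rate $d^{-1/2}$ for tensor programs with Lipschitz nonlinearities, with a constant that depends on the program, and hence on the graph and the depth. Wiederhold et al. (2026) remove the dependence on the number of inputs for one hidden layer with polynomial activation. For ReLU GCNs, we obtain the rate $d^{-1}$, the optimal dependence on depth, and no dependence on the graph.

Several of our tools are classical. We replace one layer at a time, in the manner of Lindeberg (see Giovagnini et al., 2026, for that principle in deep networks). We use the Gaussian interpolation identity of Price (1958), and the idea of interpolating between system sizes is borrowed from Guerra & Toninelli (2002). The coupling in Appendix A.4 is of the kind used by Basteri & Trevisan (2024). The main new ingredient is the dissipation inequality of Lemma 5.

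## 3 A Finite Graph Convolutional Network as a Gaussian Process

Let $A\in\mathbb R^{N\times N}$ be entrywise non-negative. It need not be symmetric, irreducible, or normalized. Given features $X^{(0)}\in\mathbb R^{N\times d_0}$ and the ReLU $\phi$, the pre-activations $Z^{(l)}\in\mathbb R^{N\times d_l}$ are

$$
Z^{(l)}=AX^{(l-1)}W^{(l)}+\mathbf 1b^{(l)},\qquad X^{(l)}=\phi(Z^{(l)}),\qquad l=1,\dots,L. \tag{1}
$$

All parameters are independent, with $W^{(l)}_{ij}\sim\mathcal N(0,\sigma_w^2/d_{l-1})$ and $b^{(l)}_i\sim\mathcal N(0,\sigma_b^2)$, where $\sigma_w>0$ and $\sigma_b\ge0$. Put

$$
B=\sigma_wA/\sqrt2,\qquad F(K)=2\,\mathbb E_{z\sim\mathcal N(0,K)}[\phi(z)\phi(z)^T].
$$

The limiting kernels are $K^{(1)}=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2AX^{(0)}X^{(0)T}A^T/d_0$ and

$$
K^{(l+1)}=\sigma_b^2\mathbf 1\mathbf 1^T+BF(K^{(l)})B^T. \tag{2}
$$

Conditionally on the preceding layers, the columns of $Z^{(l)}$ are iid $\mathcal N(0,\widehat K^{(l)})$, where $\widehat K^{(1)}=K^{(1)}$ and

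$$
\widehat K^{(l+1)}=\sigma_b^2\mathbf 1\mathbf 1^T+B\widehat C^{(l)}B^T,\qquad \widehat C^{(l)}=\frac2{d_l}\phi(Z^{(l)})\phi(Z^{(l)})^T. \tag{3}
$$

The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants. Inequalities between arrays are entrywise, as are products, quotients, and powers of vectors. The symbol $\preceq$ denotes the semidefinite order. We write $s(K)$ for the vector $(\sqrt{K_{xx}})_x$, and a subscript $S$ for restriction to a set of nodes.

### 3.1 Rate in the Width

Let $\varsigma^{(l)}_u$ be the standard deviation of $Z^{(l)}_{u1}$. Define

$$
w_l(x)=\min\Big\{1,\frac{(B^{L-l}\varsigma^{(l)})_x}{\sigma_b}\Big\},\qquad
\tau(x)=\sum_{l=1}^{L-1}\frac{w_l(x)}{d_l},\qquad
\tau=\sum_{l=1}^{L-1}\frac1{d_l},
$$

with $w_l(x)=1$ when $\sigma_b=0$. The weight $w_l(x)$ discounts layers whose signal reaches $x$ only weakly. Always $\tau(x)\le\tau$.

**Theorem 1.** *Let $S$ be a set of $k$ nodes such that $K^{(L)}_S$ is invertible, and let $\gamma$ be the smallest eigenvalue of its correlation matrix. Then*

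$$
d_{\rm TV}\Big(Z^{(L)}_S,\ \mathcal N(0,K_S^{(L)})^{\otimes d_L}\Big)\ \lesssim\ \frac{k\,d_L}{\gamma^2}\sum_{x\in S}\tau(x)\ \le\ \frac{k^2d_L}{\gamma^2}\,\tau .
$$

*In particular, for one output coordinate at a node with $K^{(L)}_{xx}>0$, the distance is $\lesssim\tau$.*

Only the observed block of the last kernel has to be invertible. This matters for graphs. Under the GCN normalization, two nodes with the same closed neighborhood give equal rows of $A$, and then every $K^{(l)}$ is singular. (The positive definiteness stated in Theorem 3 of Niu et al. therefore needs a further hypothesis on $A$. We do not use it.)

Theorem 1 follows from a statement that needs no invertibility at all. For a positive definite $K$ and a symmetric $X$, let

$$
\|X\|_K^2=\sum_{x,y}\frac{X_{xy}^2}{K_{xx}K_{yy}}.
$$

Call a function $H$ of a positive semidefinite $k\times k$ matrix *admissible* if it is continuous, $|H|\le1$, and it is $C^2$ on the positive definite matrices with

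$$
|DH(K)[X]|\le\|X\|_K,\qquad |D^2H(K)[X,X']|\le\|X\|_K\|X'\|_K .
$$

**Theorem 2.** *For every set $S$ of $k$ nodes and every admissible $H$,*

$$
\big|\mathbb EH(\widehat K^{(L)}_S)-H(K^{(L)}_S)\big|\ \lesssim\ k\sum_{x\in S}\tau(x).
$$

The difficulty is that the second derivative of $F$ diverges as two nodes become perfectly correlated, which is where graph convolution drives them. We differentiate only along perturbations that come from moving feature vectors, for which the curvature stays finite. We then construct a potential whose decrease pays for the curvature of each layer, so that the total does not grow with the depth. Finally, we compare widths $n$ and $2n$ by duplicating each neuron and gradually decorrelating the copies. This comparison involves only perturbations of the allowed kind.

### 3.2 Optimality

**Theorem 3.** *Let $\sigma_b=0$, and give all nodes the same nonzero feature vector. For every non-negative $A$, all depths and widths, and every node with $(A^L\mathbf 1)_x>0$,*

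$$
\min\{1,\tau\}\ \lesssim\ d_{\rm TV}\big(Z^{(L)}_{x1},\ \mathcal N(0,K^{(L)}_{xx})\big)\ \lesssim\ \min\{1,\tau\}.
$$

The condition on $x$ holds at every node when the graph has self-loops. Without a bias, the GP approximation at a node is thus valid uniformly over the features if and only if $\tau\to0$, along any sequence of such graphs.

Non-negativity of $A$ cannot be dropped. Take $N=4$, $L=2$, and $\sigma_b=0$. Let the first three rows of $A$ be those of the identity and the last be $(1,-2,1,0)$. Give the first three nodes the features $(1,-t)$, $(1,0)$, $(1,t)$, with $t>0$. Each hidden neuron contributes to node 4 a multiple of

$$
\phi(g_1-tg_2)-2\phi(g_1)+\phi(g_1+tg_2),
$$

where $g_1,g_2$ are independent standard Gaussians. This is nonzero exactly when $|g_1|<t|g_2|$. Hence $K^{(2)}_{44}>0$, but at any fixed width the output is zero with probability tending to one as $t\to0$. The total variation distance then tends to one.

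### 3.3 Joint Limit in the Depth and the Width

Let $\lambda$ be the spectral radius of $A$, and put $\delta=\sigma_w^2\lambda^2/2$. For symmetric, irreducible, aperiodic $A$ and $\delta<1$, Niu et al. (2023, Theorem 4) prove that a subsequence of $K^{(l)}$ converges. They conjecture convergence to a unique fixed point.

**Theorem 4.** *Let $A$ be non-negative.*

1. *If $\delta<1$, then (2) has a unique positive semidefinite fixed point $K^\infty$, and $K^{(l)}\to K^\infty$ geometrically from every positive semidefinite start. If $\delta\ge1$ and $\sigma_b>0$, then $\operatorname{tr}K^{(l)}\to\infty$.*

2. *Suppose that $0<\delta<1$, $\sigma_b>0$, and $A\xi\le\lambda\xi$ for some vector $\xi\ge\mathbf 1$. Put*
$$
d=\min_{1\le l<L}d_l,\qquad \beta^2=\max\Big\{\frac{\sigma_b^2}{1-\delta},\ \max_u\frac{K^{(1)}_{uu}}{\xi_u^2}\Big\},\qquad \kappa_x=\frac{\beta\xi_x}{\sigma_b}.
$$
*Then for all $L\ge2$ we have $\tau(x)\le 2(1+\log\kappa_x)/((1-\delta)d)$, and*
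$$
d_{\rm TV}\big(Z^{(L)}_{x1},\ \mathcal N(0,K^\infty_{xx})\big)\ \lesssim\ \frac{1+\log\kappa_x}{(1-\delta)\,d}+\kappa_x\,\delta^{(L-1)/2}.
$$
*Moreover, each column of $Z^{(L)}$ converges in law to $\mathcal N(0,K^\infty)$ as $L,d\to\infty$ at arbitrary relative speeds.*

For irreducible $A$, one may take $\xi$ to be a Perron vector. For the usual GCN normalization, $\lambda=1$ and $\xi_x=\sqrt{1+\deg x}$, so the depth-uniform width error grows only logarithmically with the degree. The regression prior used by Niu et al. has $\delta=1/2$ and $\sigma_b>0$, and is covered by part 2.

## 4 Conclusions

At any node, a ReLU GCN differs from its GP by at most an absolute constant times the sum of its reciprocal hidden widths, however large the graph. Without a bias, this rate is attained on every graph. With a bias and a subcritical weight variance, the error is of order $1/d$ uniformly in the depth, and the network has a unique joint limit. We do not claim that the dependence on $k$, $\gamma$, and $d_L$ in Theorem 1 is optimal. Other activations and non-Gaussian weights are not covered.

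## A Proofs and Auxiliary Lemmas

### A.1 Proof of Theorem 1

We deduce the result from Theorem 2. Write $K_*=K_S^{(L)}$, fix a Borel set $E\subset\mathbb R^{k\times d_L}$, and let $P(K)=\mathcal N(0,K)^{\otimes d_L}(E)$.

For positive definite $K$, put $\tilde X=K^{-1/2}XK^{-1/2}$. The first two derivatives of the log-density along $K+tX$, at $t=0$ and at the sample $(K^{1/2}g_j)_{j\le d_L}$, are

$$
\ell'=\tfrac12\sum_j\big(g_j^T\tilde Xg_j-\operatorname{tr}\tilde X\big),\qquad \ell''=\sum_j\big(\tfrac12\operatorname{tr}\tilde X^2-|\tilde Xg_j|^2\big).
$$

Taking the $g_j$ to be independent standard Gaussian vectors gives

$$
|DP(K)[X]|\le\mathbb E|\ell'|\lesssim\sqrt{d_L}\,\|\tilde X\|_F,\qquad |D^2P(K)[X,X]|\le\mathbb E(\ell'^2+|\ell''|)\lesssim d_L\|\tilde X\|_F^2 .
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one at zero and vanishes on $[1/4,\infty)$. Set

$$
H(K)=\chi\big(\|K_*^{-1/2}(K-K_*)K_*^{-1/2}\|_F^2\big)\,P(K).
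$$

On the support of $H$ we have $\frac12K_*\preceq K\preceq\frac32K_*$, and therefore

$$
\tfrac12\|\tilde X\|_F\le\|K_*^{-1/2}XK_*^{-1/2}\|_F\le\gamma^{-1}\|X\|_{K_*}\le\tfrac32\gamma^{-1}\|X\|_K .
$$

Since $\gamma\le1$, the function $c\gamma^2H/d_L$ is admissible for an absolute $c>0$. Conditional Gaussianity gives $\mathbb P(Z_S^{(L)}\in E)\ge\mathbb EH(\widehat K_S^{(L)})$, while $H(K_*)=P(K_*)$. By Theorem 2,

$$
P(K_*)-\mathbb P(Z_S^{(L)}\in E)\lesssim\frac{k\,d_L}{\gamma^2}\sum_{x\in S}\tau(x).
$$

The supremum of the left side over $E$ is the total variation distance. ∎

### A.2 Proof of Theorem 2

Write $s=s(K)$ and $K_{xy}=s_xs_y\rho$ with $\rho=\cos\theta$. The arc-cosine formula (Cho & Saul, 2009) states that

$$
F(K)_{xy}=s_xs_yf(\rho),\qquad f(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.
$$

With $q=\sin\theta/\pi$, we have

$$
f'(\rho)=1-\theta/\pi,\qquad f-\rho f'=q,\qquad f''\sin^2\theta=q.
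$$

Since $f(0)=1/\pi$, $f(1)=1$, and $0\le f'\le1$, it follows that

$$
s(F(K))=s,\qquad F(K)\ge K,\qquad F(K)\ge ss^T/\pi\ \text{ if }K\ge0. \tag{4}
$$

Until the last step of the proof, we replace the bias covariance $\sigma_b^2\mathbf 1\mathbf 1^T$ by

$$
K_b=\sigma_b^2\mathbf 1\mathbf 1^T+\eta(I+\mathbf 1\mathbf 1^T),\qquad \eta>0.
$$

No implied constant will depend on $\eta$. Let $\mathcal D$ be the cone of positive semidefinite matrices with non-negative entries. For $C\in\mathcal D$, define

$$
K_1=K_b+BCB^T,\qquad C_j=F(K_j),\qquad K_{j+1}=K_b+BC_jB^T,\qquad \Phi_m(C)=K_m .
$$

Every $K_j$ has positive entries, satisfies $K_j\succeq K_b\succ0$, and grows at most linearly with $C$. Hence $\Phi_m$ is smooth near $\mathcal D$, and its first two derivatives grow at most polynomially on $\mathcal D$.

**Motions.** A *motion* of a matrix $K$ consists of vectors $\Psi_x$ in a Hilbert space with Gram matrix $K$, together with velocities $V_x=V_x[h]$ that are linear in a parameter $h$ from a finite-dimensional Euclidean space. It induces the perturbation

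$$
\dot K_{xy}[h]=\langle V_x,\Psi_y\rangle+\langle\Psi_x,V_y\rangle .
$$

The motion has *speed at most $v$* if $|V_x[h]|\le v_x|h|$ for all $x$ and $h$. Motions pass through both steps of the recursion. A superscript $+$ marks a quantity after the step.

* *Affine step $K\mapsto K_b+BKB^T$.* Let the vectors $\Psi^b_x$ have Gram matrix $K_b$. Set $\Psi_x^+=(\sum_uB_{xu}\Psi_u)\oplus\Psi_x^b$ and $V_x^+=(\sum_uB_{xu}V_u)\oplus0$. The new speed is at most $Bv$.
* *Activation step $K\mapsto F(K)$, for $K\succ0$.* Let $g$ be a standard Gaussian vector in the span of all the $\Psi_x$ and $V_x[h]$. In $L^2$, set $\Psi_x^+=\sqrt2\,\phi(\langle g,\Psi_x\rangle)$ and $V_x^+=\sqrt2\,\mathbb 1\{\langle g,\Psi_x\rangle>0\}\langle g,V_x\rangle$. The symmetry $g\mapsto-g$ gives $|V_x^+|=|V_x|$.

In both cases $V^+$ is the derivative at $t=0$ of the image of $\Psi+tV$, so $\dot K^+$ is the derivative of the step applied to $\dot K$. A motion of $C$ with speed at most $v$ therefore satisfies

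$$
\big|D\Phi_m(C)[\dot C[h]]_{xy}\big|\le|h|\big((B^mv)_x\,s_y+(B^mv)_y\,s_x\big),\qquad s=s(K_m). \tag{5}
$$

We need exact formulas for the activation step. For $x\ne y$, define linear forms $r_x,\alpha_x$ in $h$ by

$$
\langle V_x,\Psi_x\rangle=s_x^2r_x,\qquad \langle V_x,\Psi_y\rangle=s_xs_y(\rho r_x+\alpha_x\sin\theta).
$$

Define $r_y,\alpha_y$ symmetrically, and put $\vartheta=\alpha_x+\alpha_y$. The numbers $r_x,\alpha_x$ are two orthonormal coordinates of $V_x/s_x$, so $r_x^2+\alpha_x^2\le|V_x|^2/s_x^2$. With $J=DF(K)$, we have

$$
(JX)_{xy}=f'X_{xy}+\frac q2\Big(\frac{s_y}{s_x}X_{xx}+\frac{s_x}{s_y}X_{yy}\Big), \tag{6}
$$

$$
D^2F(K)[\dot K,\dot K]_{xy}=q\,s_xs_y\big(\vartheta^2-(r_x-r_y)^2\big), \tag{7}
$$

$$
\langle V_x^+,V_y^+\rangle=f'\langle V_x,V_y\rangle+q\,s_xs_y(r_xr_y+\alpha_x\alpha_y). \tag{8}
$$

Formula (6) is direct differentiation. For (7), write $F(K)_{xy}=o\,f(K_{xy}/o)$ with $o=s_xs_y$. Its second derivative along $K+t\dot K$ is $of''\dot\rho^2+q\ddot o$, where $\dot\rho=\vartheta\sin\theta$ and $\ddot o=-o(r_x-r_y)^2$. For (8), moving $\Psi_x$ alone gives

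$$
\langle V_x^+,\Psi_y^+\rangle=f'\langle V_x,\Psi_y\rangle+q\,s_xs_yr_x .
$$

Now differentiate as $\Psi_y$ moves along $V_y$, using $\dot\rho=\alpha_y\sin\theta$, $\dot s_y=s_yr_y$, and $dq/d\rho=-\rho f''$.

On the diagonal, $F$ is the identity. Together with (6), this shows that $J$ preserves entrywise inequalities.

**The potential.** For a motion of a matrix with positive entries, define the quadratic forms in $h$

$$
M_{xy}=\frac{\dot K_{xy}^2}{4K_{xy}},\qquad Y_{xy}=\langle V_x,V_y\rangle-M_{xy}=\min_{c\in\mathbb R}\langle V_x-c\Psi_x,\,V_y-c\Psi_y\rangle .
$$

Let $\operatorname{Tr}$ denote the trace of a quadratic form in $h$. Define non-negative matrices $R$ and $\mathcal E$ by

$$
R_{xy}=\max_{|h|\le1}Y_{xy}[h],\qquad \mathcal E_{xy}=8R_{xy}+20\operatorname{Tr}M_{xy}.
$$

For an activation step, define the curvature matrix $Q$ by $Q_{xx}=0$ and

$$
Q_{xy}=q\,s_xs_y\operatorname{Tr}\big(\vartheta^2+(r_x-r_y)^2\big)\qquad(x\ne y).
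$$

**Lemma 5.** *Consider a motion of a matrix $K$ with positive entries. An affine step satisfies $\mathcal E^+\le B\mathcal EB^T$. If $K\succ0$, an activation step satisfies $\mathcal E^++Q\le J\mathcal E$.*

*Proof.* In an affine step, the Cauchy–Schwarz inequality and $K_b\ge0$ show that each entry of $\Omega=BMB^T-M^+$ is a non-negative form. Also $Y^+=BYB^T+\Omega$, so $R^+\le BRB^T+\operatorname{Tr}\Omega$. Thus $\mathcal E^+\le B\mathcal EB^T-12\operatorname{Tr}\Omega$.

In an activation step, the diagonal entries satisfy the claim with equality. Fix $x\ne y$. By homogeneity we may assume $s_x=s_y=1$. We have $0<\rho<1$, and hence $f'\ge1/2$. Put $\bar r=(r_x+r_y)/2$ and

$$
\mu=\frac{\dot K_{xy}}{2\rho}=\bar r+\frac{\vartheta\sin\theta}{2\rho}.
$$

By (6),

$$
(JM)_{xy}=f'\rho\mu^2+\tfrac q2(r_x^2+r_y^2),\qquad M^+_{xy}=\frac{(f'\rho\mu+q\bar r)^2}{f}.
$$

Since $f=f'\rho+q\le1$, their difference is

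$$
\Omega:=(JM-M^+)_{xy}=\frac q4(r_x-r_y)^2+\frac{f'\rho q}{f}(\mu-\bar r)^2\ \ge\ \frac q4(r_x-r_y)^2+\frac q8\vartheta^2\sin^2\theta . \tag{9}
$$

From (8) and $\alpha_x\alpha_y\le\vartheta^2/4$,

$$
Y^+_{xy}=f'Y_{xy}-\frac q2(r_x-r_y)^2+q\alpha_x\alpha_y+\Omega\ \le\ f'Y_{xy}+\frac q4\vartheta^2+\Omega . \tag{10}
$$

Next we bound $\vartheta^2$. Let $\tilde V_u=V_u-\bar r\Psi_u$ for $u\in\{x,y\}$. Then $Y_{xy}\le\langle\tilde V_x,\tilde V_y\rangle$ and $Y_{uu}=|\tilde V_u|^2-(r_x-r_y)^2/4$, so

$$
Y_{xx}+Y_{yy}-2Y_{xy}\ge|\tilde V_x-\tilde V_y|^2-\tfrac12(r_x-r_y)^2 .
$$

Moreover, $\langle\tilde V_x-\tilde V_y,\Psi_x-\Psi_y\rangle=-\vartheta\sin\theta$ and $|\Psi_x-\Psi_y|^2=2(1-\rho)$. By Cauchy–Schwarz,

$$
|\tilde V_x-\tilde V_y|^2\ge\frac{1+\rho}2\,\vartheta^2\ge\big(1-\tfrac12\sin^2\theta\big)\vartheta^2 .
$$

The last two displays and (9) give

$$
q\vartheta^2\le q(Y_{xx}+Y_{yy}-2Y_{xy})+4\Omega .
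$$

Substituting in (10), we obtain

$$
Y_{xy}^+\le\big(f'-\tfrac q2\big)Y_{xy}+\tfrac q4(Y_{xx}+Y_{yy})+2\Omega .
$$

As $0\le f'-q/2\le f'$, maximizing over $|h|\le1$ yields

$$
R^+_{xy}\le f'R_{xy}+\tfrac q4(R_{xx}+R_{yy})+2\operatorname{Tr}\Omega . \tag{11}
$$

The coefficient $q/4$ is half of the corresponding coefficient in (6), and the difference absorbs the curvature. Indeed, the form $\vartheta^2$ has rank at most one, and $\alpha_u^2\le Y_{uu}$. Hence

$$
\operatorname{Tr}\vartheta^2=\max_{|h|\le1}\vartheta[h]^2\le2(R_{xx}+R_{yy}).
$$

With (9), this gives $Q_{xy}\le2q(R_{xx}+R_{yy})+4\operatorname{Tr}\Omega$. Adding eight times (11), we get

$$
8R^+_{xy}+Q_{xy}\le8(JR)_{xy}+20\operatorname{Tr}\Omega .
$$

By the definition of $\Omega$, this is the claim. ∎

**Lemma 6.** *Let $C\in\mathcal D$ carry a motion of speed at most $v$, whose parameter space has an orthonormal basis $e_1,e_1',e_2,e_2',\dots$. For $m\ge1$, put*

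$$
U=\sum_iD^2\Phi_m(C)\big[\dot C[e_i],\dot C[e_i']\big],\qquad \nu=B^{m-1}\Big(\frac{(Bv)^2}{s(K_1)}\Big),\qquad s=s(K_m).
$$

*Then $|U_{xy}|\lesssim\nu_xs_y+\nu_ys_x$.*

*Proof.* The map $\Phi_1$ is affine, so assume $m\ge2$. Define $U$ in the same way for each matrix in the chain $K_1,C_1,K_2,\dots,K_m$, viewed as a function of $C$.

By the chain rule, an affine step gives $U^+=BUB^T$. By the polarized form of (7), an activation step gives $|U^+-JU|\le Q/2$. Lemma 5 then shows that $T=2|U|+\mathcal E$ satisfies $T^+\le BTB^T$ and $T^+\le JT$, respectively. Both linear maps preserve entrywise order, so

$$
T(K_m)\le D\Phi_{m-1}(C_1)[T(C_1)]. \tag{12}
$$

It remains to bound $T(C_1)$. Write $\tilde s=s(K_1)=s(C_1)$ and $\omega=Bv/\tilde s$. At both $K_1$ and $C_1$ the speed is at most $\tilde s\omega$. Since $U=0$ at $K_1$, and $C_1\ge\tilde s\tilde s^T/\pi$ by (4), at $C_1$ we have

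$$
2|U_{xy}|\le\tfrac2\pi\tilde s_x\tilde s_y(\omega_x+\omega_y)^2,\qquad
R_{xy}\le\tilde s_x\tilde s_y\omega_x\omega_y,\qquad
\operatorname{Tr}M_{xy}\le\tfrac\pi4\tilde s_x\tilde s_y(\omega_x+\omega_y)^2 .
$$

Using (4) once more,

$$
T(C_1)_{xy}\lesssim(C_1)_{xy}(\omega_x^2+\omega_y^2).
$$

The right side is the perturbation induced at $h=1$ by the one-parameter motion $V_x[h]=h\,\omega_x^2\Psi_x$ of $C_1$. That motion has speed $\tilde s\omega^2=(Bv)^2/\tilde s$. Apply (5) to it, with $m-1$ in place of $m$, and use (12). ∎

We now bound the error made by one finite layer that is followed by infinitely wide ones.

**Lemma 7.** *Let $K\succ0$ and $\varsigma=s(K)$. Let $z_1,\dots,z_n$ be iid $\mathcal N(0,K)$, and put $\widehat C_n=\frac2n\sum_j\phi(z_j)\phi(z_j)^T$. For admissible $H$ and $m\ge1$, let $G(C)=H(\Phi_m(C)_S)$. Then*

$$
\big|\mathbb EG(\widehat C_n)-G(F(K))\big|\lesssim\frac kn\sum_{x\in S}w_x,\qquad w_x=\min\Big\{1,\frac{(B^m\varsigma)_x}{\sigma_b}\Big\},
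$$

*where $w_x=1$ if $\sigma_b=0$.*

*Proof.* Write $\bar w=k\sum_{x\in S}w_x$. Choose $\psi_u\in\mathbb R^N$ with Gram matrix $K$. For $W,W'\in\mathbb R^{n\times N}$ and $\varepsilon\ge0$, let $C=C(W,W',\varepsilon)\in\mathcal D$ be the Gram matrix of

$$
\Psi_u=\Big(\frac{\phi(W\psi_u)}{\sqrt n},\ \frac{\phi(W'\psi_u)}{\sqrt n},\ \varepsilon\varsigma_u\Big)\in\mathbb R^{2n+1}.
$$

Let the pairs of entries $(W_i,W_i')$ be independent pairs of jointly Gaussian standard variables with correlation $t$. Set $\Gamma_n(t,\varepsilon)=\mathbb EG(C)$. Then

$$
\Gamma_n(1,\varepsilon)=\mathbb EG(\widehat C_n+\varepsilon^2\varsigma\varsigma^T),\qquad \Gamma_n(0,\varepsilon)=\Gamma_{2n}(1,\varepsilon). \tag{13}
$$

*Step 1: denominators.* Put $\bar a_u=(n\varsigma_u)^{-1}\sum_j\phi((W\psi_u)_j)$ and $a_u=\bar a_u+\varepsilon$. The inner product of $\Psi_u$ with the unit vector $(\mathbf 1/\sqrt{2n},\,0,\,1/\sqrt2)$ is $\varsigma_ua_u/\sqrt2$. This gives the first inequality below, and (4) then gives the second:

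$$
s(K_1)\ge\frac{B(\varsigma a)}{\sqrt2},\qquad s:=s(K_m)\ge\frac{B^m(\varsigma a)}{\sqrt{2\pi}} . \tag{14}
$$

Each $\bar a_u$ is the mean of $n$ independent rectified standard Gaussians, whose expectation is $1/\sqrt{2\pi}>1/5$. By Chernoff's bound, $\mathbb P(\bar a_u\le1/5)\le e^{-cn}$ for an absolute $c>0$. Hence, for $\varepsilon\ge1/(2n)$,

$$
\mathbb Ea_u^{-2}\le25+4n^2e^{-cn}\lesssim1 .
$$

For $j\in\{0,1\}$, define $\Lambda_{j,x}=(B^m(\varsigma a^{-j}))_x/s_x$. Both quantities vanish if $(B^m\varsigma)_x=0$. Otherwise $p_u=(B^m)_{xu}\varsigma_u/(B^m\varsigma)_x$ is a deterministic probability vector. By (14), Jensen's inequality, and $s_x\ge\sigma_b$,

$$
\Lambda_{j,x}\lesssim\frac{\sum_up_ua_u^{-j}}{\sum_up_ua_u}\le\sum_up_ua_u^{-j-1},\qquad \sigma_b\Lambda_{j,x}\le(B^m\varsigma)_x\sum_up_ua_u^{-j}.
$$

No union bound over the nodes is needed to take expectations, and we obtain

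$$
\mathbb E\Lambda_{j,x}\lesssim w_x\qquad\text{for }\varepsilon\ge1/(2n). \tag{15}
$$

*Step 2: varying $t$.* For a $C^2$ function $\Xi$ with polynomially bounded derivatives, the Gaussian interpolation identity reads

$$
\frac d{dt}\mathbb E\,\Xi(W,W')=\sum_i\mathbb E\,\partial_{W_i}\partial_{W_i'}\Xi .
$$

The matrix $C$ is a function of $W$ plus a function of $W'$, so its mixed derivatives vanish. Therefore

$$
\Gamma_n(1,\varepsilon)-\Gamma_n(0,\varepsilon)=\int_0^1\mathbb E\sum_iD^2G(C)\big[\partial_{W_i}C,\partial_{W_i'}C\big]\,dt . \tag{16}
$$

To justify (16) for the ReLU, first use the smooth activation $b^{-1}\log(1+e^{bz})$, for which $C$ stays in $\mathcal D$, and then let $b\to\infty$. Only first derivatives of the activation occur in (16). They are bounded and converge almost everywhere, and $D^2G$ is continuous and polynomially bounded on $\mathcal D$. Dominated convergence thus applies.

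At almost every $(W,W')$, differentiating $\Psi$ with respect to $(W,W')$ defines a motion of $C$ of speed at most $v=\varsigma/\sqrt n$. Cauchy–Schwarz gives $(B^j\varsigma)^2\le B^j(\varsigma a)\,B^j(\varsigma/a)$ for every $j\ge1$. Combined with (14), this yields

$$
\Lambda_{0,x}^2\lesssim\Lambda_{1,x},\qquad \nu\lesssim B^m(\varsigma/a)/n,
$$

where $\nu$ is as in Lemma 6. By (5) and that lemma,

$$
\frac{|\nabla_{W,W'}(K_m)_{xy}|^2}{s_x^2s_y^2}+\frac{|U_{xy}|}{s_xs_y}\lesssim\frac{\Lambda_{1,x}+\Lambda_{1,y}}n .
$$

The sum in (16) equals

$$
DH[U_S]+\sum_iD^2H\big[\partial_{W_i}(K_m)_S,\ \partial_{W_i'}(K_m)_S\big],
$$

with the derivatives of $H$ evaluated at $(K_m)_S$. By admissibility, its absolute value is $\lesssim(k/n)\sum_{x\in S}\Lambda_{1,x}$. Now (15) gives

$$
|\Gamma_n(1,1/n)-\Gamma_n(0,1/n)|\lesssim\bar w/n . \tag{17}
$$

*Step 3: doubling the width.* Varying $\varepsilon$ is a motion of speed $\varsigma$. By (5),

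$$
|\partial_\varepsilon G(C)|\le2k\sum_{x\in S}\Lambda_{0,x}. \tag{18}
$$

With (15), this gives $|\Gamma_n(0,1/n)-\Gamma_n(0,1/(2n))|\lesssim\bar w/n$. By (13) and (17),

$$
|\Gamma_n(1,1/n)-\Gamma_{2n}(1,1/(2n))|\lesssim\bar w/n .
$$

The law of large numbers and bounded convergence give $\Gamma_n(1,1/n)\to G(F(K))$ as $n\to\infty$. Summing over the widths $n,2n,4n,\dots$, we obtain

$$
|\Gamma_n(1,1/n)-G(F(K))|\lesssim\bar w/n .
$$

*Step 4: removing $\varepsilon$.* If $(B^m\varsigma)_x\le\sigma_b$, then $\Lambda_{0,x}\le w_x$ for all $\varepsilon\ge0$. Every other $x\in S$ has $w_x=1$. For such an $x$, Markov's inequality shows that, outside an event of probability at most $2e^{-cn}$, the set $\{u:\bar a_u\le1/5\}$ has $p$-mass at most $1/2$. In that case $\sum_up_ua_u\ge1/10$, so $\Lambda_{0,x}\lesssim1$ for all $\varepsilon\ge0$.

Integrate (18) over $[0,1/n]$ outside these exceptional events, and use $|G|\le1$ on them. This gives

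$$
|\Gamma_n(1,0)-\Gamma_n(1,1/n)|\lesssim\frac{\bar w}n+e^{-cn}\sum_{x\in S}w_x\lesssim\frac{\bar w}n .
$$

Since $\Gamma_n(1,0)=\mathbb EG(\widehat C_n)$, the lemma follows. ∎

*Proof of Theorem 2.* The case $L=1$ is trivial. For $L\ge2$, run (2) and (3) with bias covariance $K_b$, starting from $K^{(1)}+\eta I$. Then

$$
\widehat K^{(L)}=\Phi_1(\widehat C^{(L-1)}),\qquad K^{(L)}=\Phi_{L-1}(F(\widehat K^{(1)})),
$$

and $\Phi_{L-l}(F(\widehat K^{(l)}))=\Phi_{L-l+1}(\widehat C^{(l-1)})$ for $2\le l<L$. Hence

$$
H(\widehat K^{(L)}_S)-H(K^{(L)}_S)=\sum_{l=1}^{L-1}\Big[H\big(\Phi_{L-l}(\widehat C^{(l)})_S\big)-H\big(\Phi_{L-l}(F(\widehat K^{(l)}))_S\big)\Big].
$$

Apply Lemma 7 to the $l$-th term, conditionally on $\widehat K^{(l)}\succ0$. This gives

$$
\big|\mathbb EH(\widehat K_S^{(L)})-H(K_S^{(L)})\big|\lesssim k\sum_{x\in S}\sum_{l=1}^{L-1}\frac1{d_l}\,\mathbb E\min\Big\{1,\frac{(B^{L-l}s(\widehat K^{(l)}))_x}{\sigma_b}\Big\},
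$$

where the minimum is read as one if $\sigma_b=0$.

Realize $Z^{(l)}$ as $(\widehat K^{(l)})^{1/2}$ times a standard Gaussian matrix that does not depend on $\eta$. As $\eta\to0$, all kernels converge pointwise to those of the original network, and the inequality passes to the limit by bounded convergence. Finally, $\mathbb E\,s(\widehat K^{(l)})\le\varsigma^{(l)}$, so by Jensen's inequality the last expectation is at most $w_l(x)$. ∎

### A.3 Proof of Theorem 3

Here $K^{(1)}$ is a positive multiple of $(B\mathbf 1)(B\mathbf 1)^T$. For a non-negative vector $y$ and a scalar $g$, we have $\phi(gy)=\phi(g)y$. By induction, $K^{(l)}$ is a positive multiple of $(B^l\mathbf 1)(B^l\mathbf 1)^T$. Thus $K^{(L)}_{xx}>0$, and Theorem 1 gives the upper bound.

The same induction gives the product representation familiar from fully connected networks (cf. Hanin & Nica, 2020). In law,

$$
\widehat K^{(L)}=\Pi\,K^{(L)},\qquad \Pi=\prod_{l=1}^{L-1}\Pi_l,\qquad \Pi_l=\frac2{d_l}\sum_{j=1}^{d_l}\phi(g_{lj})^2,
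$$

with independent standard Gaussians $g_{lj}$. The normalized output is therefore distributed as $\sqrt\Pi\,g$, with $g$ another independent standard Gaussian.

The bounded function $\psi(z)=\cos(\sqrt2z)-2e^{-1/2}\cos z+e^{-1}$ satisfies $\mathbb E\psi(g)=0$ and

$$
\mathbb E\psi(\sqrt\Pi\,g)=\mathbb E\big(e^{-\Pi/2}-e^{-1/2}\big)^2\gtrsim\mathbb E\min\{1,(\Pi-1)^2\}.
$$

Let $\zeta(y)=e^{i\log y}$ for $y>0$, and $\zeta(0)=0$. This function is multiplicative, and $1-\operatorname{Re}\zeta(y)\lesssim\min\{1,(y-1)^2\}$. Consequently,

$$
d_{\rm TV}(\sqrt\Pi\,g,\ g)\gtrsim1-\prod_{l=1}^{L-1}|\mathbb E\zeta(\Pi_l)|.
$$

Let $\Pi',\Pi''$ be independent copies of a factor of width $n$. Then

$$
1-|\mathbb E\zeta(\Pi')|^2=\mathbb E\big[1-\operatorname{Re}\big(\zeta(\Pi')\overline{\zeta(\Pi'')}\big)\big],
$$

which is positive for every $n$. Since $\operatorname{Var}(2\phi(g)^2)=5$, the central limit theorem shows that $n$ times the non-negative integrand converges in law to $5g^2$. By Fatou's lemma, $\liminf_n n(1-|\mathbb E\zeta(\Pi')|^2)\ge5$.

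Hence $|\mathbb E\zeta(\Pi_l)|\le e^{-c/d_l}$ for all widths, with an absolute $c>0$. The distance is therefore $\gtrsim1-e^{-c\tau}\gtrsim\min\{1,\tau\}$. ∎

### A.4 Proof of Theorem 4

*Part 1.* The spectral radius of $B$ is $\sqrt\delta$. Let $K^{(l)}$ and $\tilde K^{(l)}$ be two solutions of (2), with standard deviation vectors $s^{(l)}$ and $\tilde s^{(l)}$. Represent the initial matrices by vectors $\Psi_x$ and $\tilde\Psi_x$ in one Hilbert space. Propagate both families by the feature maps of Appendix A.2, with $\eta=0$, using the same Gaussian vector and the same bias vectors at each step.

Since $f(\rho)\ge\rho$, any two vectors $a,b$ satisfy

$$
2\,\mathbb E\big(\phi(\langle g,a\rangle)-\phi(\langle g,b\rangle)\big)^2\le|a-b|^2 .
$$

The vector $\Delta^{(l)}$ of distances $|\Psi_x-\tilde\Psi_x|$ at layer $l$ therefore obeys $\Delta^{(l+1)}\le B\Delta^{(l)}$. It follows that

$$
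|s^{(l)}-\tilde s^{(l)}|\le\Delta^{(l)}\le B^{l-1}(s^{(1)}+\tilde s^{(1)}),\qquad |K^{(l)}_{xy}-\tilde K^{(l)}_{xy}|\le\Delta_x^{(l)}s_y^{(l)}+\tilde s_x^{(l)}\Delta_y^{(l)}. \tag{19}
$$

Suppose $\delta<1$. Every solution is bounded, because $s^{(l+1)}\le\sigma_b\mathbf 1+Bs^{(l)}$. By (19), any two solutions approach each other geometrically. Taking $\tilde K^{(l)}=K^{(l+1)}$ shows that $K^{(l)}$ converges geometrically. Its limit is a fixed point by continuity, and (19) shows that there is only one.

Suppose instead that $\delta\ge1$ and $\sigma_b>0$. We have $K^{(2)}\ge\sigma_b^2\mathbf 1\mathbf 1^T$, and (4) gives $K^{(l+1)}\ge\sigma_b^2\mathbf 1\mathbf 1^T+BK^{(l)}B^T$. Hence

$$
\operatorname{tr}K^{(l)}\ge\sigma_b^2\sum_{j=0}^{l-2}|B^j\mathbf 1|^2 .
$$

The largest row sum of $B^j$ is at least its spectral radius $\delta^{j/2}\ge1$, so the sum diverges.

*Part 2.* Each pre-activation has a symmetric law, so $2\,\mathbb E\phi(Z^{(l)}_{u1})^2=(\varsigma_u^{(l)})^2$. Minkowski's inequality applied to (3) gives

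$$
(\varsigma^{(l+1)})^2\le\sigma_b^2\mathbf 1+(B\varsigma^{(l)})^2,
$$

and the same inequality holds for $s^{(l)}$. Since $B\xi\le\sqrt\delta\,\xi$ and $\sigma_b^2\le(1-\delta)\beta^2\xi_x^2$, induction shows that $\varsigma^{(l)}$ and $s^{(l)}$ are at most $\beta\xi$. The same bound follows for $s(K^\infty)$.

Thus $w_l(x)\le\min\{1,\kappa_x\delta^{(L-l)/2}\}$. As $\kappa_x\ge1$,

$$
d\,\tau(x)\le\int_0^\infty\min\{1,\kappa_x\delta^{t/2}\}\,dt=\frac{2(1+\log\kappa_x)}{\log(1/\delta)}\le\frac{2(1+\log\kappa_x)}{1-\delta}.
$$

Applying (19) with $\tilde K^{(l)}=K^\infty$ gives

$$
|s_x^{(L)}-s(K^\infty)_x|\le2\beta\xi_x\,\delta^{(L-1)/2}.
$$

Both standard deviations are at least $\sigma_b$. The corresponding centered Gaussians are therefore at total variation distance $\lesssim\kappa_x\delta^{(L-1)/2}$. Theorem 1 and the triangle inequality give the stated bound.

For the last assertion, fix $r>0$ and take $\chi$ as in Appendix A.1. A small multiple of $K\mapsto\chi(\|K-K^\infty\|_F^2/r^2)$ is admissible on the full node set, because this function is smooth and has bounded support. Theorem 2 and part 1 show that its expectation at $\widehat K^{(L)}$ tends to one as $L,d\to\infty$. Since $r$ is arbitrary, $\widehat K^{(L)}\to K^\infty$ in probability. Conditional Gaussianity then gives the convergence in law of each output column. ∎
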